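# Worst-case complexity of finding a nonzero scaled stationary point in non-Lipschitzian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The origin is a scaled stationary point of every penalized least squares objective $\|Ax-b\|_2^2+\lambda\sum_{i=1}^n\varphi(|x_i|^p)$. We ask how hard it is to decide whether there is another one. Fix $0<p<1$ and a continuously differentiable, nondecreasing $\varphi$ with $\varphi(0)=0<\varphi'(0)$. We prove that the decision is strongly NP-hard. Moreover, for every $0<\eta<1-p$, the supremum $\lambda^*$ of the parameters $\lambda$ that admit a nonzero scaled stationary point is NP-hard to approximate within $n^{1-p-\eta}$. For $\varphi(t)=t$ and rational $p$ the exponent is optimal, since convex quadratic programming approximates $\lambda^*$ within $2n^{1-p}/p$. The same hardness factor holds for the optimal value of the penalized problem and for $\min\{\|x\|_p^p:Ax=b\}$.

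## 1. Introduction

Complexity bounds for non-Lipschitzian optimization are often stated for a necessary condition that the zero vector satisfies for all data. We study the cost of excluding this trivial answer for the problem

$$\min_{x\in\mathbb R^n}\ f(x):=H(x)+\lambda\sum_{i=1}^n\varphi(|x_i|^p),\qquad H(x)=\|Ax-b\|_2^2, \tag{1.1}$$

where $\lambda>0$, $0<p<1$, and the penalty function satisfies the following assumption.

**(A)** $\varphi:[0,\infty)\to[0,\infty)$ is continuously differentiable and nondecreasing, with $\varphi(0)=0<\varphi'(0)$.

All six penalties considered by Bian and Chen [6] satisfy (A); see Appendix A. As in [6], put

$$G_i(x)=x_i\nabla_iH(x)+\lambda p|x_i|^p\varphi'(|x_i|^p).$$

A point $x$ is an *$\epsilon$ scaled stationary point* if $\|G(x)\|_\infty\le\epsilon$, and a *scaled stationary point* if $G(x)=0$. Every local minimizer is a scaled stationary point.

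The smoothing quadratic regularization (SQR) algorithm of [6] reaches an $\epsilon$ scaled stationary point in $O(\epsilon^{-2})$ iterations. Higher order methods improve the exponent under further smoothness assumptions [7, 9, 16]. These bounds do not exclude the output $x=0$, and Haeser, Liu, and Ye [16] criticize the scaled condition for always holding there. Bian and Chen address the matter numerically: in their Example 5.2, SQR leaves the origin and finds nonzero scaled stationary points. Can an efficient method do so whenever such a point exists? To make the question quantitative, define the *critical parameter*

$$\lambda^*=\sup\{\lambda>0:\ (1.1)\text{ has a nonzero scaled stationary point}\},\qquad \sup\emptyset=0.$$

For the LASSO, where $p=1$ and $\varphi(t)=t$, it equals $2\|A^Tb\|_\infty$.

Earlier hardness results concern global minimization. Ge, Jiang, and Ye [14] prove that $\min\{\|x\|_p^p:Ax=b\}$ is strongly NP-hard. Chen, Ge, Wang, and Ye [8] prove the same for (1.1) with $\varphi(t)=t$, and give sufficient conditions on $\lambda$ for the global minimizer to be zero or nonzero. Additive inapproximability for concave penalties is shown in [10]. For the number of nonzero entries in a solution of a real linear system, the factor $2^{\log^{1-\eta}n}$ is obtained in [1, 2, 13], assuming that NP has no quasi-polynomial algorithms. Dinur, Kindler, Raz, and Safra [12] prove NP-hardness within $n^{c/\log\log n}$ for the closest lattice vector, and polynomial factors for that problem were announced in [19]. Those two results concern integer unknowns. Here the unknowns are real, of either sign, and possibly tiny.

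We show that it is NP-hard to distinguish objectives (1.1) that increase strictly along every ray from the origin from objectives with $\min f\le n^{-(1-p-\eta)}f(0)$. Thus, unless P = NP, every polynomial time method misses all nonzero scaled stationary points on some instances where one of them is far better than the origin. We know of no earlier hardness result for the existence of such points, and of no polynomial multiplicative hardness factor for the problems in [8, 14].

Signed combinations of local assignments, and their recursive encoding, are taken from [12], which builds on proof composition [3, 4]. The new step is to compare these combinations through the lossless expanders of Guruswami, Umans, and Vadhan [15]. The number of comparisons then does not depend on the number of assignments being combined. The final amplification is the product construction of [2], with an expander inserted between the factors.

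Section 2 estimates $\lambda^*$ for the $l_p$ penalty. Section 3 turns a formula into a linear system with a large sparsity gap. Section 4 amplifies the gap and applies it to (1.1).

For $0<r\le1$, the function $\|x\|_r^r=\sum_i|x_i|^r$ is subadditive. For a map $g$ between finite sets and a real function $u$ on its domain, let $(g_*u)(y)=\sum_{g(a)=y}u(a)$, so that $\|g_*u\|_r\le\|u\|_r$. The symbol $\mathbb E$ denotes a uniform average, and $\langle\cdot\rangle$ a linear span.

## 2. The critical parameter of the $l_p$ penalty

In this section $\varphi(t)=t$ and $A^Tb\ne0$. Define

$$\lambda_g=\sup_{x\ne0}\frac{H(0)-H(x)}{\|x\|_p^p}.$$

The next lemma restricts $f$ to rays, as in the nonlinear Rayleigh quotient method [17].

**Lemma 2.1.** *For $0<p\le1$, we have $\lambda_g\le\lambda^*\le2^{p-1}\lambda_g/p$.*

*Proof.* If $\lambda<\lambda_g$, then $f$ has a nonzero global minimizer. Conversely, let $x\ne0$ and $G(x)=0$. Summing the components of $G(x)$ gives

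$$\lambda p\|x\|_p^p=2b^TAx-2\|Ax\|_2^2=\tfrac12\big(H(0)-H(2x)\big)\le2^{p-1}\lambda_g\|x\|_p^p.\qquad\square$$

The upper bound is attained in [6, Example 5.1], where $H(x)=(x_1+x_2-1)^2$ and $p=1/2$. There $\lambda_g=\frac43\sqrt{2/3}$, and $(1/3,0)$ is a scaled stationary point for $\lambda=8/(3\sqrt3)=\sqrt2\lambda_g$.

**Proposition 2.2.** *Fix a rational $p\in(0,1)$. From rational $A$ and $b$, one can compute in polynomial time a number $\hat\lambda$ and a point $\hat x$ such that*

$$\hat\lambda\le\lambda^*\le\tfrac2p\,n^{1-p}\hat\lambda,$$

*and $f(\hat x)<f(0)$ for every $\lambda<\hat\lambda$. For such $\lambda$, if SQR starts at $\hat x$ with a sufficiently small smoothing parameter, every accumulation point of its output sequence is a nonzero scaled stationary point.*

*Proof.* See Appendix B. $\square$

## 3. A linear system with a sparsity gap

Let $\Phi$ be a 3-CNF formula with at most $N$ variables and at most $N$ clauses. Call $\Phi$ *far* if every assignment falsifies at least a fraction $\gamma$ of its clauses. By the PCP theorem [3, 4], for some absolute constant $\gamma>0$ it is NP-hard to distinguish satisfiable formulas from far ones. Since $N$ is only an upper bound, we take it sufficiently large in terms of all fixed parameters. Constants in $O(\cdot)$ are absolute in this section.

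We use the following expander. Let $h\le q$ be powers of two, and let $\pi$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_q$. Regard $z\in\mathbb F_2^\ell$ as a polynomial of degree less than $\ell$, and put

$$T_\alpha z=\big((z^{h^i}\bmod\pi)(\alpha)\big)_{i=0}^{s-1}\in\mathbb F_q^s,\qquad\alpha\in\mathbb F_q.$$

By [15, Theorem 3.3], every $\Sigma\subseteq\mathbb F_2^\ell$ with $|\Sigma|\le h^s$ satisfies

$$\mathbb E_\alpha|T_\alpha(\Sigma)|\ge(1-\delta_0)|\Sigma|,\qquad\delta_0=\ell sh/q. \tag{3.1}$$

Because $h$ is a power of two, $T_\alpha$ is $\mathbb F_2$-linear, as observed in [11]. We treat it as a binary matrix with $s\log_2q$ rows. It can be computed deterministically in time polynomial in $\ell$, $s$, and $\log q$ [20]. Part (ii) below is, for $r=1$, the restricted isometry property of [5].

**Proposition 3.1.**

(i) *Let $Y$ be a finite set, and let $\omega\ge0$ be a function on $Y\times(\mathbb F_2^\ell)^k$ with at most $h^s$ nonzero values. For each $\alpha$ one can delete points from its support so that*
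$$(y,z_1,\dots,z_k)\mapsto(y,T_\alpha z_1,\dots,T_\alpha z_k)$$
*is injective on the rest, and the deleted weight has mean at most $k\delta_0\|\omega\|_1$.*

(ii) *If $u:\mathbb F_2^\ell\to\mathbb R$ has at most $h^s$ nonzero values and $0<r\le1$, then $\mathbb E_\alpha\|(T_\alpha)_*u\|_r^r\ge(1-2\delta_0)\|u\|_r^r$.*

*Proof.* See Appendix B. $\square$

### 3.1. Proposed construction

Fix an integer $C\ge1$ and set

$$S=N^C,\quad\Lambda=\log_2N,\quad\bar w=4^{\lceil\Lambda^{2/3}\rceil},\quad h=\bar w^{30},\quad q=h^2,\quad s=\lceil\log_h(2S)\rceil,\quad L=s\log_2q.$$

We use the matrices $T_\alpha:\mathbb F_2^{\bar w}\to\mathbb F_2^L$, padding shorter inputs with zeros. Then

$$h^s\ge2S,\qquad2\Lambda\le L\le3C\Lambda,\qquad\bar w\delta_0\le\delta:=\bar w^{-27}.$$

Note that $q$ does not depend on $C$.

**Definition 3.2.** A *window* is a subspace $W$ of the $\mathbb F_2$-linear forms in the variables of $\Phi$. A *clause window* is the span of the variables of a clause. A *label* of $W$ is a linear map $W\to\mathbb F_2$. It is *admissible* if it falsifies no clause whose variables all lie in $W$.

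A *system* is a finite set of windows together with a set $\mathcal P$ of pairs $(V,W)$ of them, where $V\subseteq W$ and all pairs $(W,W)$ are included. Its *width* is the largest dimension of a window.

Restrictions of admissible labels are admissible. A satisfying assignment gives an admissible label of every window.

An *array* for $W$ is a family $Z=(Z_j)$, indexed by $j\in\{1,\dots,\ell\}^d$, whose nonzero entries are distinct and form a basis of $W$. All our arrays will have $\ell\le\bar w$ and $(L+1)^{d-1}\le\bar w$. Let $T_\alpha^k$ be $T_\alpha$ with the $k$th unit row appended. Given $\alpha\in\mathbb F_q^d$, an index $j$, and $0\le i\le d$, let $P_i=P_i(\alpha,j)$ be the span of the entries of

$$\big(T_{\alpha_1}\otimes\cdots\otimes T_{\alpha_i}\otimes T_{\alpha_{i+1}}^{j_{i+1}}\otimes\cdots\otimes T_{\alpha_d}^{j_d}\big)Z.$$

For $i\ge1$, define $Q_i=Q_i(\alpha,j)$ in the same way, with the $i$th factor replaced by the identity. Write $D_\alpha=P_d$, which does not depend on $j$. Then

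$$Z_j\in P_0,\qquad P_i\subseteq P_{i-1}\subseteq Q_i,\qquad Q_i\text{ does not depend on }\alpha_i. \tag{3.2}$$

Let $U\subseteq W$ be a window, and let $z_1,\dots,z_k$ be the entries of $Z$ needed to expand its elements. Let $U_t$ be the image of $U$ under the projection that keeps $z_1,\dots,z_t$ and sends the other basis forms to zero. Then

$$U_0=0,\qquad U_k=U,\qquad\dim U_t\le\dim U,\qquad U_t\subseteq U_{t-1}+\langle z_t\rangle.$$

The *opening of $U$ in $Z$* is the system consisting of the windows

$$U,\qquad D_\alpha+U_t+\langle Z_j\rangle,\qquad P_i+U_t,\qquad Q_i+U_t$$

for all $\alpha,j,i,t$, together with all nested pairs of them. Each of these windows lies in some $Q_i+U_t$.

Finally, for every window $V$ with $\dim V\le\bar w$, fix its reduced echelon basis. For $\beta\in\mathbb F_q$, let $R_\beta(V)\subseteq V$ be the span of the $L$ forms obtained by applying $T_\beta$ to this basis.

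> **Reduction.**
>
> **Step 0: Initial system.** Put the variables of $\Phi$ in an array with $d=\lceil\Lambda^{1/3}\rceil$ and side $\sqrt{\bar w}$. Let $\mathcal P$ be the union of the openings of all clause windows in this array. Set $w=\bar w$.
>
> **Step 1: Choosing arrays.** If $w\le10L$, go to Step 3. Otherwise give each window $W$ of $\mathcal P$ an array $Z^W$ with $d=2$, as follows.
> - If $w>\Lambda^8$, use side $\lceil\sqrt w\rceil$ and set $w'=w^{3/4}$.
> - If $w\le\Lambda^8$, use side $\lceil w/2\rceil+1$, place the basis in the first row and first column, leaving the corner zero, and set $w'=3w/4$.
>
> **Step 2: Reducing the width.** Let $\mathcal P'$ be the union, over all $W$, of the openings in $Z^W$ of
> - $R_\beta(V)$, for all $(V,W)\in\mathcal P$ and all $\beta$;
> - $R_\beta(D_\alpha)$, for all $\alpha$ and $\beta$, where $D_\alpha$ comes from $Z^W$;
> - all clause windows contained in $W$.
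>
> Replace $(\mathcal P,w)$ by $(\mathcal P',w')$ and go to Step 1.
>
> **Step 3: Output.** Return $\mathcal P$.

### 3.2. Theoretical results

We first bound the size of the output.

**Lemma 3.3.** *The width of $\mathcal P$ is always at most $w$, and Step 2 is executed $O(\log\Lambda)$ times. The output has at most $N^{c_0}$ pairs, where the integer $c_0$ does not depend on $C$. Each of its windows has at most $N^{30C}$ labels.*

*Proof.* The initial width is at most $\sqrt{\bar w}(L+1)^{d-1}+3\le\bar w$. Every window opened in Step 2 has dimension at most $L$.

If $w>\Lambda^8$, the new width is at most $\lceil\sqrt w\rceil(L+1)+L\le w^{3/4}$. Otherwise $Z^W=z'e_1^T+e_1(z'')^T$, where $z'$ and $z''$ each have at most $\lceil w/2\rceil$ nonzero entries. Hence $\dim Q_i\le\lceil w/2\rceil+L+1$, and the new width is at most $w/2+2L+2\le3w/4$. Each of the two cases occurs $O(\log\Lambda)$ times.

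In Step 0 we have $q^d=N^{O(1)}$, so there are $N^{O(1)}$ pairs. Each execution of Step 2 multiplies this number by at most $q^{O(1)}$, and $q^{O(\log\Lambda)}\le N$. Finally, $2^{10L}\le N^{30C}$. $\square$

For fixed $C$, the reduction therefore runs in polynomial time.

For a real function $u$ on the labels of $W$ and a window $V\subseteq W$, write $u|_V$ for its pushforward under restriction of labels to $V$.

**Definition 3.4.** A *signed labeling* $\mu$ of a system assigns to each window $W$ a real function $\mu_W$ on its labels, with at most $S$ nonzero values, all at admissible labels. Put

$$\|\mu\|=\max_W\|\mu_W\|_1,\qquad\Delta(\mu)=\max_{(V,W)\in\mathcal P}\big\|\mu_W|_V-\mu_V\big\|_1,\qquad\theta(\mu)=\Delta(\mu)+\delta\|\mu\|.$$

For $K\ge1$, the system is *$K$-sound* if $\|\mu\|\le K\theta(\mu)$ for every signed labeling $\mu$.

Fix $\mu$ and write $\theta=\theta(\mu)$. For $V\subseteq V'$, a *section* is a map $g$ that extends each label of $V$ to a label of $V'$. Define

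$$\rho(V'|V)=\min_g\|\mu_{V'}-g_*\mu_V\|_1,$$

where the minimum is over sections. For windows $V\subseteq V'\subseteq V''$ of one opening, composing and restricting sections gives

$$\rho(V''|V)\le\rho(V''|V')+\rho(V'|V),\qquad\rho(V'|V)\le\rho(V''|V)+\theta. \tag{3.3}$$

We also have

$$\|\mu_V\|_1-\theta\le\|\mu_{V'}\|_1\le\|\mu_V\|_1+\rho(V'|V). \tag{3.4}$$

Suppose the system contains an opening in an array $Z$ for $W$. For each $\alpha$ and each nonzero entry $z$ of $Z$, fix a section $g_z$ attaining $\rho(D_\alpha+\langle z\rangle\,|\,D_\alpha)$. For a label $a$ of $D_\alpha$, let $\zeta_\alpha(a)$ be the label of $W$ that takes the value $g_z(a)(z)$ at each such $z$. Put

$$\nu_\alpha=(\zeta_\alpha)_*\mu_{D_\alpha}.$$

This function has at most $S$ nonzero values, and it does not depend on which window is opened.

**Lemma 3.5.** *Suppose the system contains the opening of $U$ in $Z$, and $U$ involves $k$ entries of $Z$. There is $e=O(d(k+1)^2\theta)$ such that*

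(i) $\mathbb E_\alpha\|\mu_U-\nu_\alpha|_U\|_1\le e$;

(ii) $\mathbb E_\alpha\sum\{|\mu_{D_\alpha}(a)|:\ \zeta_\alpha(a)\text{ restricted to }U\text{ is not admissible}\}\le e$;

(iii) *$\|\mu_V\|_1\le\mathbb E_\alpha\|\mu_{D_\alpha}\|_1+e$ for every window $V$ of the opening.*

*Proof.* Fix $i,j,t$ and all components of $\alpha$ except $\alpha_i$. Put $V'=Q_i+U_t$ and $V=P_i+U_t$. By (3.2), $\mu_{V'}$ does not depend on $\alpha_i$.

A label of $V'$ is determined by its restriction $y$ to $U_t$ and its values on the lines in direction $i$ of the array defining $Q_i$. There are at most $(L+1)^{d-1}\le\bar w$ such lines. Restriction to $V$ keeps $y$ and applies $T_{\alpha_i}$ to each line.

By Proposition 3.1(i), we can write $\mu_{V'}=\mu'+\mu''$, where restriction to $V$ is injective on the support of $\mu'$ and $\mathbb E_{\alpha_i}\|\mu''\|_1\le\delta\|\mu\|$. Choose a section $g$ with $g_*(\mu'|_V)=\mu'$. Then $\|\mu_{V'}-g_*\mu_V\|_1\le2\|\mu''\|_1+\Delta(\mu)$, so

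$$\mathbb E_{\alpha_i}\,\rho(Q_i+U_t\,|\,P_i+U_t)\le2\theta. \tag{3.5}$$

By (3.2) and (3.3), $\mathbb E_\alpha\rho(P_{i-1}+U_t\,|\,P_i+U_t)\le3\theta$. Summing over $i$ and using $Z_j\in P_0$, we obtain

$$\mathbb E_\alpha\,\rho(D_\alpha+U_t+\langle Z_j\rangle\,|\,D_\alpha+U_t)\le4d\theta. \tag{3.6}$$

Let $V_t=D_\alpha+U_t$ and $V_t'=V_{t-1}+\langle z_t\rangle$. The window $V_t'$ contains the three windows

$$V_{t-1},\qquad V_t,\qquad D_\alpha+\langle z_t\rangle. \tag{3.7}$$

By (3.3), (3.6), and induction on $t$, we have $\mathbb E_\alpha\rho(V|D_\alpha)\le5dk\theta$ when $V$ is $V_t'$ or one of the windows (3.7).

Choose optimal sections from $D_\alpha$ to all these windows, using $g_{z_t}$ for the last one. Let $g'$ be the section to $V_t'$, and let $g$ be the section to a window $V$ in (3.7). Distinct labels of $D_\alpha$ have distinct extensions, so

$$2\sum_{a:\ g'(a)|_V\ne g(a)}|\mu_{D_\alpha}(a)|=\big\|(g'_*\mu_{D_\alpha})|_V-g_*\mu_{D_\alpha}\big\|_1\le\rho(V_t'|D_\alpha)+\theta+\rho(V|D_\alpha).$$

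Hence all $3k$ pairs of sections are compatible outside a set $X_\alpha$ of labels whose $|\mu_{D_\alpha}|$-weight has mean $O(dk^2\theta)$.

Let $a\notin X_\alpha$. Suppose its extension to $V_{t-1}$ agrees with $\zeta_\alpha(a)$ on $U_{t-1}$. Then its extension to $V_t'$ agrees with $\zeta_\alpha(a)$ on $U_{t-1}+\langle z_t\rangle$, and so its extension to $V_t$ agrees with $\zeta_\alpha(a)$ on $U_t$. By induction, the section $g$ to $V_k$ satisfies $g(a)|_U=\zeta_\alpha(a)|_U$. Since

$$\|\mu_U-(g_*\mu_{D_\alpha})|_U\|_1\le\theta+\rho(V_k|D_\alpha),$$

part (i) follows. The function $\mu_{V_k}$ vanishes at inadmissible labels and $g$ is injective. Therefore the labels $a$ with $g(a)$ inadmissible have weight at most $\rho(V_k|D_\alpha)$, which gives (ii).

For (iii), combine (3.4), (3.5), and $P_i\subseteq Q_{i+1}$ to get

$$\|\mu_{Q_i+U_t}\|_1\le\mathbb E_{\alpha_i,\dots,\alpha_d}\|\mu_{D_\alpha+U_t}\|_1+3d\theta.$$

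Apply this first to a window $Q_i+U_t$ containing $V$. Then apply it with $i=1$ to $Q_1+U_t\supseteq D_\alpha+U_t$, so that all components of $\alpha$ are averaged. This gives $\|\mu_V\|_1\le\mathbb E_\alpha\|\mu_{V_t}\|_1+O(d\theta)$. Now use (3.4) and the bound on $\mathbb E_\alpha\rho(V_t|D_\alpha)$. $\square$

**Lemma 3.6.** *If $\Phi$ is far, then the output of the reduction is $\bar w^{21}$-sound.*

*Proof.* Consider first the system of Step 0. Each $\zeta_\alpha(a)$ is an assignment to all variables, so it falsifies at least a fraction $\gamma$ of the clauses. Averaging Lemma 3.5(ii) over the clauses, with $k\le3$, gives $\gamma\,\mathbb E_\alpha\|\mu_{D_\alpha}\|_1=O(d\theta)$. By Lemma 3.5(iii), this system is $O(d)$-sound.

Next we show that if $\mathcal P$ is $K$-sound, then $\mathcal P'$ is $O(w^5K)$-sound. Let $\mu$ be a signed labeling of $\mathcal P'$, and let $\nu_\alpha^W$ be the functions obtained from $Z^W$. Lemma 3.5 holds for all openings with a common $e=O(w^2\theta)$.

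Let $(V,W)\in\mathcal P$. Each $R_\beta(V)$ is opened in both $Z^V$ and $Z^W$. The difference $\nu_\alpha^W|_V-\nu_{\alpha'}^V$ has at most $2S$ nonzero values and does not depend on $\beta$. Proposition 3.1(ii) and Lemma 3.5(i) give

$$\mathbb E_{\alpha,\alpha'}\big\|\nu_\alpha^W|_V-\nu_{\alpha'}^V\big\|_1\le2\,\mathbb E_{\alpha,\alpha',\beta}\big\|\nu_\alpha^W|_{R_\beta(V)}-\nu_{\alpha'}^V|_{R_\beta(V)}\big\|_1\le4e. \tag{3.8}$$

Taking $V=W$, we can choose $\bar\alpha$, depending on $W$, with $\mathbb E_\alpha\|\nu_{\bar\alpha}^W-\nu_\alpha^W\|_1\le4e$. At most $w^3$ clause windows lie in $W$. By Lemma 3.5(ii), the inadmissible part of $\nu_{\bar\alpha}^W$ therefore has norm at most $(w^3+4)e$. Let $\nu_W$ be its admissible part. Then

$$\mathbb E_\alpha\|\nu_W-\nu_\alpha^W\|_1=O(w^5\theta). \tag{3.9}$$

The family $\nu=(\nu_W)$ is a signed labeling of $\mathcal P$ with $\|\nu\|\le\|\mu\|$. By (3.8) and (3.9), $\Delta(\nu)=O(w^5\theta)$. Soundness of $\mathcal P$ gives $\|\nu\|=O(w^5K\theta)$. By (3.9) and Lemma 3.5(i), every opened window $U$ satisfies $\|\mu_U\|_1=O(w^5K\theta)$.

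The pair $(R_\beta(D_\alpha),D_\alpha)$ belongs to the opening of $R_\beta(D_\alpha)$. Thus Proposition 3.1(ii) gives

$$\|\mu_{D_\alpha}\|_1\le2\,\mathbb E_\beta\|\mu_{R_\beta(D_\alpha)}\|_1+2\theta=O(w^5K\theta).$$

Lemma 3.5(iii) extends this bound to all windows of $\mathcal P'$, as required.

The values of $w$ exceeding $\Lambda^8$ have product at most $\bar w^4$. The remaining $O(\log\Lambda)$ values are at most $\Lambda^8$. The final soundness constant is therefore at most $\bar w^{20}2^{O(\log^2\Lambda)}\le\bar w^{21}$. $\square$

**Theorem 3.7.** *Fix $0<r<1$ and an integer $\kappa\ge1$. From $\Phi$ one can compute in time polynomial in $N$ a matrix $E_0$ with entries in $\{0,\pm1\}$ and a zero-one vector $v_0$ with the following properties, where $c_0$ is the absolute constant of Lemma 3.3.*

(i) *If $\Phi$ is satisfiable, some zero-one vector $x$ has $E_0x=0$, $v_0^Tx=1$, and $\|x\|_1\le N^{c_0}$.*

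(ii) *If $\Phi$ is far, every real vector $x$ satisfies*

$$|v_0^Tx|^r\le N^{-\kappa}\|x\|_r^r+N\|E_0x\|_1^r. \tag{3.10}$$

*Proof.* Run the reduction with $C\ge(\kappa+1)/(1-r)$. Introduce an unknown $x_W(a)$ for each window $W$ and each admissible label $a$. Let $E_0x=0$ be the equations $x_W|_V=x_V$ for $(V,W)\in\mathcal P$. Let $v_0^Tx=\sum_ax_{W_0}(a)$ for one fixed window $W_0$. The labels of a satisfying assignment give (i).

For (ii), let $\mu_W$ consist of the $S$ entries of $x_W$ that are largest in absolute value. Each remaining entry is at most $S^{-1/r}\|x\|_r$ in absolute value, so

$$\|x_W-\mu_W\|_1\le\tau:=S^{1-1/r}\|x\|_r.$$

Hence $\Delta(\mu)\le2\tau+\|E_0x\|_1$. With $K=\bar w^{21}$ we have $K\delta\le1/2$, so Lemma 3.6 gives $\|\mu\|\le2K\Delta(\mu)$. Since $5K\le N$,

$$|v_0^Tx|\le\|\mu\|+\tau\le N(\tau+\|E_0x\|_1).$$

Taking $r$th powers gives (3.10). $\square$

## 4. Non-Lipschitzian least squares

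In Theorem 3.7, the number of unknowns is a large power of the gap. We now remove this loss, using the fact that $c_0$ does not depend on $r$ or $\kappa$.

**Theorem 4.1.** *Fix $0<p<1$ and $\eta>0$. Given a matrix $E$ with $n$ columns, at most $n$ rows, and entries in $\{0,\pm1\}$, and given $v\in\{0,1\}^n$, it is NP-hard to distinguish the following cases.*

(i) *Some nonnegative integer vector $x$ has $Ex=0$, $v^Tx=1$, and $\|x\|_p^p\le\|x\|_1\le n^\eta$.*

(ii) *Every $x\in\mathbb R^n$ with $\|Ex\|_2\le n^{-6}$ and $v^Tx=1$ has $\|x\|_p^p\ge n^{1-p-\eta}$.*

*Proof.* Choose an integer $a\ge\max\{2,4/\eta\}$ and set

$$r=1-1/a,\qquad B=(c_0+2)a,\qquad\kappa=\lceil4B/p\rceil+1.$$

Take $N$ to be a power of $2^a$, and obtain $E_0,v_0$ from Theorem 3.7. After adding unused unknowns, $E_0$ has exactly $N^{c_1}$ columns and fewer rows, for a constant integer $c_1$. Put $t=c_1+2$ and $s=Bt$.

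We now use the expander with this $s$, with $q=N$, and with $h=N^r$. Let $Y=\mathbb F_q\times\mathbb F_q^s$, and identify $Y\times\{1,\dots,N^{c_1}\}$ with $\mathbb F_2^\ell$, where $\ell=(s+1+c_1)\log_2N$. Then $\delta_0\le1/6$ for large $N$. For a real function $u$ on this set, let

$$\Gamma u=\big((T_\alpha)_*u\big)_{\alpha\in\mathbb F_q}\in\mathbb R^Y.$$

The matrix $\Gamma$ has zero-one entries, with $N$ ones in each column.

The unknown $x=(x^1,\dots,x^t)$ consists of $t$ such functions. Thus $n=tN^{s+1+c_1}$ and

$$N^s\le n\le N^{s+t}\le N^{s(1+1/a)}. \tag{4.1}$$

Let $Ex=0$ be the following equations, for all $y\in Y$:

$$E_0x^j(y,\cdot)=0\quad(1\le j\le t),\qquad v_0^Tx^j(y,\cdot)=(\Gamma x^{j-1})(y)\quad(2\le j\le t).$$

There are at most $n$ of them. Fix $y_0\in Y$ and put $v^Tx=v_0^Tx^1(y_0,\cdot)$. Write $u^0$ for the unit vector at $y_0$, and $u^j=\Gamma x^j$ for $j\ge1$.

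Suppose $\Phi$ is satisfiable, and let $\bar x$ be given by Theorem 3.7(i). Define recursively $x^j(y,\cdot)=u^{j-1}(y)\bar x$. This is a nonnegative integer solution with $v^Tx=1$, and

$$\|x\|_1\le tN^{(c_0+1)t}\le N^{s/a}\le n^\eta.$$

Suppose $\Phi$ is far, $v^Tx=1$, and $\|Ex\|_2\le n^{-6}$. Then $\|Ex\|_1^r\le n^{-5/2}$. Summing (3.10) over $y$ gives

$$\|u^{j-1}\|_r^r\le N^{-\kappa}\|x^j\|_r^r+(N+1)|Y|n^{-5/2}\le N^{-\kappa}\|x^j\|_r^r+\tfrac12.$$

Consequently,

$$\|x^j\|_r^r\ge N^{\kappa-1}\|u^{j-1}\|_r^r\quad\text{whenever}\quad\|u^{j-1}\|_r^r\ge1. \tag{4.2}$$

Call $x^j$ *concentrated* if its $h^s$ entries of largest absolute value carry at least three quarters of $\|x^j\|_r^r$. In that case, Proposition 3.1(ii) and subadditivity give

$$\|u^j\|_r^r\ge q\left(\tfrac23\cdot\tfrac34-\tfrac14\right)\|x^j\|_r^r\ge\|x^j\|_r^r. \tag{4.3}$$

If every $x^j$ is concentrated, then (4.1)–(4.3) give $\|x^t\|_r^r\ge N^{4s/p}\ge n^{2/p}$. Some entry then has absolute value at least $n^{1/p}$, so $\|x\|_p^p\ge n$.

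Otherwise let $x^j$ be the first block that is not concentrated. By (4.2) and (4.3), $\|x^j\|_r^r\ge4$. The entries outside its $h^s$ largest contribute at least $1$ to this sum, so one of them has absolute value at least $n^{-1/r}$. The same then holds for each of the $h^s$ largest. By (4.1), $h^s=N^{rs}\ge n^{1-2/a}$. Since $p/r\le p+2/a$,

$$\|x\|_p^p\ge h^sn^{-p/r}\ge n^{1-p-4/a}\ge n^{1-p-\eta}.\qquad\square$$

We can now prove the main result. Observe that $\sum_iG_i(x)$ is the derivative of $t\mapsto f(tx)$ at $t=1$.

**Theorem 4.2.** *Fix $0<p<1$, $0<\eta<1-p$, and $\varphi$ satisfying (A). Consider instances of (1.1) in which $A$ has full column rank and at most $2n+1$ rows, and in which $\lambda$ and all entries of $A$ and $b$ are integers of absolute value at most $n^{10}$. It is NP-hard to distinguish the following cases.*

(i) *$\min f\le n^{-(1-p-\eta)}f(0)<f(0)/2$.*

(ii) *$\sum_iG_i(x)>0$ for every $x\ne0$, and $\|G(x)\|_\infty>1$ whenever $H(x)\le H(0)/2$.*

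*Proof.* Take $E,v$ from Theorem 4.1 with $\eta'=\eta/4$ in place of $\eta$. We may assume that $n$ is large. Fix a rational $\sigma$ with $1+3p+\eta'<\sigma<1+3p+2\eta'$, and set

$$A=\begin{pmatrix}n^{10}E\\ n^3v^T\\ n^2I\end{pmatrix},\qquad b=\begin{pmatrix}0\\ n\\ 0\end{pmatrix},\qquad\lambda=\lceil n^\sigma\rceil.$$

With $\xi=n^2x$ and $\tau=v^T\xi$, we have $f(0)=n^2$ and

$$H(x)=n^2\big(n^{14}\|E\xi\|_2^2+(\tau-1)^2+n^{-2}\|\xi\|_2^2\big),$$

$$x^T\nabla H(x)=2n^2\big(n^{14}\|E\xi\|_2^2+\tau^2-\tau+n^{-2}\|\xi\|_2^2\big). \tag{4.4}$$

By (A), for large $n$,

$$\varphi'(0)/2\le\varphi'(t)\le2\varphi'(0)\qquad\text{for }0\le t\le n^{-p}. \tag{4.5}$$

In case (i) of Theorem 4.1, let $\xi$ be the vector given there. Then $H(x)\le n^{2\eta'}$ and $\|x\|_\infty\le1/n$. Hence

$$f(x)\le n^{2\eta'}+2\varphi'(0)\lambda n^{\eta'-2p}\le n^{1+p+\eta},$$

which gives (i).

Now consider case (ii) of Theorem 4.1. If $\|\xi\|_2\ge n$, then (4.4) and $\varphi'\ge0$ give $\sum_iG_i(x)>n^2$, and both assertions of (ii) hold at $x$. So assume $\|\xi\|_2<n$. We claim that

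$$\tau-\tau^2-n^{14}\|E\xi\|_2^2\le n^{-(1-p-\eta')}\|\xi\|_p^p. \tag{4.6}$$

We may assume that the left side is positive. Then $0<\tau<1$ and $\|E\xi\|_2\le n^{-7}\sqrt\tau$. If $\tau\le1/n$, then

$$\|\xi\|_p^p\ge\|\xi\|_1^p\ge\tau^p\ge n^{1-p}\tau.$$

If $\tau>1/n$, then Theorem 4.1(ii) applies to $\xi/\tau$ and gives

$$\|\xi\|_p^p\ge\tau^pn^{1-p-\eta'}\ge\tau n^{1-p-\eta'}.$$

This proves (4.6).

Since $\|x\|_\infty<1/n$, relations (4.4)–(4.6) and the choice of $\sigma$ yield

$$\sum_iG_i(x)\ge\Big(\tfrac12\lambda p\varphi'(0)n^{-2p}-2n^{1+p+\eta'}\Big)\|\xi\|_p^p\ge n^{1+p+\eta'}\|\xi\|_p^p.$$

The right side is positive for $x\ne0$. If $H(x)\le H(0)/2$, then $\tau\ge1/4$, so $\|\xi\|_p^p\ge1/4$. The sum then exceeds $n$, and $\|G(x)\|_\infty>1$. $\square$

**Corollary 4.3.** *Fix $0<p<1$, $0<\eta<1-p$, and $\varphi$ satisfying (A).*

(i) *It is strongly NP-hard to decide whether (1.1) has a nonzero scaled stationary point. The same holds for a nonzero local minimizer, and for a $1$ scaled stationary point with $H(x)\le H(0)/2$.*

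(ii) *Each of $\lambda^*$, $\min f$, and $\min\{\|x\|_p^p:Ax=b\}$ is NP-hard to approximate within the factor $n^{1-p-\eta}$.*

*Proof.* In case (i) of Theorem 4.2, a global minimizer is a point of all three kinds. In case (ii), there is no point of any of them. This proves (i).

For (ii), apply Theorem 4.2 with $\eta/2$, and put $M=n^{1-p-\eta/2}$. In the first case $\min f\le f(0)/M$. Multiplying $\lambda$ by any factor in $[1,M)$ leaves the minimum below $f(0)$, so $\lambda^*\ge M\lambda$. In the second case $\min f=f(0)$. Increasing $\lambda$ keeps $\sum_iG_i(x)$ positive for $x\ne0$, so $\lambda^*\le\lambda$.

The assertion about the constrained problem follows from Theorem 4.1 with $\eta/3$, using the equations $Ex=0$ and $v^Tx=1$. $\square$

## 5. Conclusions

The SQR algorithm reaches an $\epsilon$ scaled stationary point of (1.1) in $O(\epsilon^{-2})$ iterations for each penalty in Appendix A. For the same penalties and every fixed $0<p<1$, deciding whether any scaled stationary point other than the origin exists is strongly NP-hard. For the $l_p$ penalty with rational $p$, the best exponent in a polynomial time approximation of the critical parameter is exactly $1-p$, unless P = NP, and an $l_1$ starting point attains it.

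For the other penalties we prove only the lower bound. The results are worst-case statements, and they do not conflict with the good behavior observed on random data in [6].

## Appendix A. Penalty functions and assumption (A)

The six penalties in [6, Appendix A] are continuously differentiable and nondecreasing on $[0,\infty)$, and they vanish at zero. Write $\bar\lambda$ and $a$ for their positive internal parameters. Then $\varphi'(0)$ equals

- $\bar\lambda$ for the soft thresholding, SCAD, and MCP penalties;
- $\bar\lambda a$ for the logistic and fraction penalties;
- $2\bar\lambda$ for the hard thresholding penalty.

Thus each satisfies (A). In (1.1) the internal parameters are fixed, and only the multiplier $\lambda$ varies.

## Appendix B. Proofs of propositions

*Proof of Proposition 2.2.* Let

$$\psi(R)=H(0)-\min\{H(x):\|x\|_1\le R\}.$$

For rational $R$, this value and a minimizer are computable in polynomial time [18]. In particular, $\psi(1)$ is a positive rational of polynomial length. Moreover,

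$$\psi(R)\le\min\{2\|A^Tb\|_\infty R,\ \|b\|_2^2\}.$$

Hence the maximum $M=\max_{k\in\mathbb Z}\psi(2^k)2^{-kp}$ is attained in an explicit range of polynomially many $k$. Let $\hat x$ be the minimizer for a maximizing $k$. Since $\|\hat x\|_p^p\le n^{1-p}2^{kp}$, we have $f(\hat x)<f(0)$ for all $\lambda<n^{p-1}M$.

For $x\ne0$, choose $k$ with $2^{k-1}<\|x\|_1\le2^k$. Then

$$H(0)-H(x)\le M2^{kp}\le2^pM\|x\|_p^p.$$

By Lemma 2.1, $n^{p-1}M\le\lambda^*\le2^{2p-1}M/p$. As $2^{2p-1}<2$, a close rational lower approximation of $n^{p-1}M$ serves as $\hat\lambda$.

The smoothed objective of SQR dominates $f$, tends to $f$ as the smoothing parameter tends to zero, and is nonincreasing along the iterates [6, (2.3) and Lemma 3.4]. For a small initial parameter, all iterates therefore have objective value at most a constant smaller than $f(0)$. The output sequence consists of iterates, so its accumulation points are nonzero. They are scaled stationary points by [6, Theorem 3.9]. $\square$

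*Proof of Proposition 3.1.* First let $k=1$ and $|Y|=1$. Keep one point of largest weight in each fiber of $T_\alpha$. The retained weight is

$$\int_0^\infty\big|T_\alpha(\{\omega>t\})\big|\,dt,$$

and by (3.1) its mean is at least $(1-\delta_0)\|\omega\|_1$.

In general, fix a prefix $(y,z_1,\dots,z_{i-1})$. Give each value of $z_i$ the total original weight of the points extending $(y,z_1,\dots,z_i)$. Apply the first case to these weights, and delete all extensions of the rejected values. Do this for all prefixes and all $i$. For each $i$, the deleted weight has mean at most $\delta_0\|\omega\|_1$. Two distinct surviving points with the same $y$ have different images under $T_\alpha$ in the first component where they differ. This proves (i).

For (ii), apply (i) to $\omega=|u|^r$, and write $u=u'+u''$, where $u''$ is the deleted part. By injectivity and subadditivity,

$$\|(T_\alpha)_*u\|_r^r\ge\|u'\|_r^r-\|u''\|_r^r=\|u\|_r^r-2\|u''\|_r^r.$$

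Averaging over $\alpha$ gives (ii). $\square$
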